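\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

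\title{\Large Hierarchical Modularity Components versus Spectral Modularity Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang and Meyer attached to an uncentered data matrix an orthonormal sequence of components that successively maximize a continuous relaxation of modularity. In this paper the relaxation is replaced by the modularity of actual partitions. It is shown that every data matrix with nonzero mean has one orthonormal sequence whose first $r$ vectors retain, for all $r$ at once, at least the fraction $1-\kappa/(r+1)$ of the maximum modularity, where $\kappa=1/(2\ln^22)=1.0406\ldots$. It is also shown that no choice of orthonormal sequence achieves a smaller constant. By comparison, the first $r$ Jiang--Meyer components of $n$ data points may retain no more than the fraction $2r/(n-1)$.
\end{abstract}

\section{Introduction}
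This paper determines how much of the modularity of a data set can be kept by the leading vectors of a single orthonormal basis. A useful feature of principal component analysis is that one basis serves every target dimension, because its first $r$ vectors keep the most variance for each $r$. We will construct a basis that plays this role for modularity clustering, and we will find the best possible constant in its guarantee.

Let $\X_{p\times n}$ be a data matrix with columns $\vx_1,\dots,\vx_n$, let $\ve$ be the vector of ones, and assume throughout that $\X\ve\ne\mathbf0$. With $\A=\X^T\X$, $\vd=\A\ve$ and $2m=\ve^T\A\ve$, the modularity matrix is
\begin{equation}
\B=\A-\frac{\vd\vd^T}{2m}.
\end{equation}
Up to the constant factor $1/(2m)$, the Newman--Girvan modularity \cite{NG} of a partition $\Pi$ of the points is
\begin{equation}
Q(\Pi)=\sum_{S\in\Pi}\ve_S^T\B\ve_S,
\end{equation}
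where $\ve_S$ is the indicator vector of $S$. Its maximum over all partitions is denoted by $Q^*$. The same definitions apply to a graph with adjacency matrix $\A$.

Jiang and Meyer \cite{JM} defined the $i$-th modularity component $\vc_i$ by normalizing $(\X^\dagger)^T\vb_i$, where $(\beta_i,\vb_i)$ is the $i$-th eigenpair of $\B$. We call these the \emph{spectral} components. Assuming that the positive eigenvalues of $\A$ are simple and strictly interlaced by those of $\B$, they proved that the $\vc_i$ are orthogonal and that $\X^T\vc_i$ is a multiple of $\vb_i$. Their main theorem \cite[Theorem 3.3]{JM} says that $(\beta_i,\vb_i)$ becomes the dominant eigenpair when $\vc_1,\dots,\vc_{i-1}$ are removed from the data. In this sense each component has the largest remaining modularity. The quantity maximized, however, is $\mathbf s^T\B\mathbf s$ over real unit vectors. Appendix \ref{appB} gives data satisfying their assumptions on which every clustering based on the first $r$ spectral components has modularity at most $2rQ^*/(n-1)$.

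We will define \emph{hierarchical} modularity components. They are orthonormal, they can be removed from the data by the same deflation, and they need neither centering nor any assumption on eigenvalues. For every $r$, a linear rule applied to the first $r$ of them gives a partition of modularity at least
\begin{equation}\label{main}
\Big(1-\frac{\kappa}{r+1}\Big)Q^*,\qquad \kappa=\frac1{2\ln^22}.
\end{equation}
Moreover, $\kappa$ is optimal among all orthonormal sequences. The new components are in general not obtained from eigenvectors of $\B$. They are computed in polynomial time from a starting partition, and \eqref{main} holds with $Q^*$ replaced by the modularity of that partition. An optimal start gives \eqref{main} itself, and the output of a heuristic such as \cite{Louvain} can be used in practice. We do not give a faster way to find an optimal partition, a problem that is NP-hard for graphs \cite{Brandes}.

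Several earlier results are related to ours. Newman \cite{Newman} expressed modularity maximization as a vector partitioning problem, and Zhang and Newman \cite{ZN} based a multiway heuristic on it. Rubinov \cite{Rubinov} noted that passing from $\A$ to $\B$ amounts to regressing the mean out of the data. The closest guarantee is due to Dinh and Thai \cite{DT} and to DasGupta and Desai \cite{DD}: for each $k$, some partition with at most $k$ parts has modularity at least $(1-1/k)Q^*$. McDiarmid and Skerman \cite{MS} proved an additive counterpart for partitions with large parts. These results treat one scale at a time. The former yields, for a prescribed $r$, a subspace satisfying \eqref{main} with $1$ in place of $\kappa$, and our lower bound shows that such subspaces cannot in general be nested. We also obtain the optimal nested version of that result for arbitrary graphs.

The proportions in our construction come from the logarithmic sequence of de Bruijn and Erd\H{o}s \cite{dBE}, which Ramshaw \cite{Ramshaw} showed to be optimal under a wide class of measures of even spacing. Those papers concern successive subdivisions of a circle. Two further steps are needed here. The construction has to be transferred without loss to an arbitrary finite weighted graph, and the lower bound has to cover partitions that are not nested, since only the subspaces are required to be. The first step uses a local optimality argument of the kind familiar from judicious partitions \cite{BS}. The second uses a potential function together with the integrality argument behind L\"uck's approximation theorem \cite{Luck}.

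Section 2 constructs the hierarchical components. Section 3 proves the guarantee and its optimality, and Section 4 concludes.

\section{Definition of Hierarchical Modularity Components}
The definition is preceded by four lemmas. The first two explain what it means for a subspace to retain modularity, and the other two build the partitions from which the components are taken. Norms are Euclidean, and $\PP_W$ is the orthogonal projector onto $W$. Put
\begin{equation}
\vu=\frac{\X\ve}{\|\X\ve\|},\qquad \Y=(\I-\vu\vu^T)\X,\qquad \vy_S=\Y\ve_S.
\end{equation}
Since $\vd\vd^T/(2m)=\X^T\vu\vu^T\X$, we have the known factorization \cite{JM,Rubinov}
\begin{equation}
\B=\Y^T\Y,\qquad \Y\ve=\mathbf0,\qquad Q(\Pi)=\sum_{S\in\Pi}\|\vy_S\|^2.
\end{equation}

\begin{lemma}\label{deflate}
For a subspace $W\subseteq\vu^\perp$ let $\B_W=\X^T\PP_W\X=\Y^T\PP_W\Y$. The reduced data $(\vu\vu^T+\PP_W)\X$ and the deflated data $(\I-\PP_W)\X$ both have degree vector $\vd$, and their modularity matrices are $\B_W$ and $\B-\B_W$, respectively. Moreover, if $\Y=\sum_i\sqrt{\beta_i}\,\vc_i\vb_i^T$ is any singular value decomposition with $\beta_1\ge\beta_2\ge\cdots>0$, then
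\[
\vc_i\perp\vu,\qquad \X^T\vc_i=\sqrt{\beta_i}\,\vb_i,\qquad (\X^\dagger)^T\vb_i=\vc_i/\sqrt{\beta_i}.
\]
\end{lemma}
\begin{proof}
The two Gram matrices are $\vd\vd^T/(2m)+\B_W$ and $\A-\B_W$, and $\B_W\ve=\mathbf0$. This proves the first assertion. Next, $\vc_i$ lies in the range of $\Y$, which is contained both in $\vu^\perp$ and in the range of $\X$. Hence $\X^T\vc_i=\Y^T\vc_i=\sqrt{\beta_i}\,\vb_i$ and $(\X^\dagger)^T\X^T\vc_i=\vc_i$.
\end{proof}

Thus the spectral components are left singular vectors of $\Y$, and removing the first $i-1$ of them leaves the modularity matrix $\sum_{j\ge i}\beta_j\vb_j\vb_j^T$. This recovers the theorems of \cite{JM} without their eigenvalue assumptions. The lemma also identifies the modularity of the reduced data.

\begin{definition}
For $W\subseteq\vu^\perp$ let
\begin{equation}
Q_W(\Pi)=\sum_{S\in\Pi}\ve_S^T\B_W\ve_S=\sum_{S\in\Pi}\|\PP_W\vy_S\|^2.
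\end{equation}
The modularity retained by $W$ is $Q^*(W)=\max_\Pi Q_W(\Pi)$.
\end{definition}

Nothing is lost by requiring $W\subseteq\vu^\perp$, because projecting an arbitrary subspace into $\vu^\perp$ does not decrease any $\|\PP_W\vy_S\|$. The next lemma is the usual reassignment step of vector partitioning. It shows that retained modularity can be realized by clustering the projected points.

\begin{lemma}\label{rule}
Given $W\subseteq\vu^\perp$ and $\Pi$, let $\vz_S=\PP_W\vy_S$ for $S\in\Pi$. Give point $i$ the label $S$ that maximizes $\vz_S^T\PP_W\vx_i$, with ties resolved by a fixed order of the labels. The resulting partition $\Pi'$ satisfies
\[
Q(\Pi')\ge Q_W(\Pi')\ge Q_W(\Pi).
\]
\end{lemma}
\begin{proof}
The first inequality holds because projection does not increase norms. For the second, note that $\vz_S=\sum_{i\in S}\PP_W\vx_i$, and let $\vz_S'$ be the corresponding sum over the points with new label $S$. The rule gives $\sum_S\vz_S^T\vz_S'\ge\sum_S\|\vz_S\|^2$. Now sum $\|\vz_S'\|^2\ge2\vz_S^T\vz_S'-\|\vz_S\|^2$ over $S$.
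\end{proof}

With two parts the vectors $\vz_S$ are opposite, so the rule clusters by signs, as in \cite{JM}. We turn to the construction of partitions. The essential point of the following lemma is that one split works for a whole range of coefficients.

\begin{lemma}\label{split}
Let the unordered pairs of a finite set $U$ carry nonnegative weights, and let $w(S)$ be the total weight of the pairs inside $S$. Let $a,b\in[1/3,2/3]$ with $a+b=1$. In polynomial time one can split $U$ into sets $S_1,S_2$ such that
\begin{equation}\label{spliteq}
\frac{s_1}{a}w(S_1)+\frac{s_2}{b}w(S_2)\le(as_1+bs_2)\,w(U)
\end{equation}
for all $s_1,s_2>0$ with $1/2\le s_1/s_2\le2$. Both sets are nonempty if $w(U)>0$.
\end{lemma}
\begin{proof}
If $w(U)=0$, take $S_1=U$ and $S_2=\emptyset$. Otherwise let $\omega>0$ be the largest weight of a pair, and for any split put
\[
\xi_1=\frac{w(S_1)}a-aw(U),\qquad \xi_2=\frac{w(S_2)}b-bw(U).
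\]
Inequality \eqref{spliteq} reads $s_1\xi_1+s_2\xi_2\le0$. So it is enough to obtain
\begin{equation}\label{cone}
2\xi_1+\xi_2\le0,\qquad \xi_1+2\xi_2\le0.
\end{equation}
Write $d_i(v)$ for the total weight between $v$ and the current set $S_i$. Begin with the two members of a heaviest pair on opposite sides. Insert the other elements one at a time, each on the side where $w(S_1)/a+w(S_2)/b$ increases less. The increase is $\min\{d_1(v)/a,d_2(v)/b\}\le d_1(v)+d_2(v)$, so the completed split has $\xi_1+\xi_2\le-\omega$. All later moves will decrease this sum.

Moving $v$ from $S_1$ to $S_2$ decreases $\xi_1+\xi_2$ by $d_1(v)/a-d_2(v)/b$. These quantities, added over $v\in S_1$, give
\[
\frac{2w(S_1)}a-\frac{w(U)-w(S_1)-w(S_2)}b=\frac{(2\xi_1+\xi_2)-a(\xi_1+\xi_2)}b.
\]
If the first inequality of \eqref{cone} fails, the right side exceeds $a\omega/b\ge\omega/2$. Some move then decreases $\xi_1+\xi_2$ by at least $\omega/(2|U|)$. The same holds, by symmetry, if the second inequality fails. Since $\xi_1+\xi_2\ge-w(U)\ge-|U|^2\omega/2$, we reach \eqref{cone} within $|U|^3$ moves. Neither side is empty, since an empty side would give $\xi_1+\xi_2>0$.
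\end{proof}

We apply the lemma with the lengths of de Bruijn and Erd\H{o}s \cite{dBE},
\[
\ell_j=\log_2(1+1/j),\qquad \ell_1=1,\qquad \ell_j=\ell_{2j}+\ell_{2j+1}.
\]
They are decreasing, so $\ell_k=\ell_{2k}+\ell_{2k+1}<2\ell_{2k-1}$. Hence $\ell_k,\dots,\ell_{2k-1}$, whose sum is $1$, lie within a factor $2$ of each other. The inequality $2\ln t<t-1/t$ for $t>1$ gives $\ln^2(1+1/j)<1/(j(j+1))$, and therefore
\begin{equation}\label{Lk}
L_k:=\sum_{j=k}^{2k-1}\ell_j^2<\frac1{\ln^22}\Big(\frac1k-\frac1{2k}\Big)=\frac\kappa k.
\end{equation}

\begin{lemma}\label{tree}
Let $\B$ be any symmetric matrix with $\ve^T\B\ve=0$, and let $\Pi^\circ$ be any partition. There are sets $U_1=\{1,\dots,n\},U_2,U_3,\dots$, with $U_j$ the disjoint union of $U_{2j}$ and $U_{2j+1}$, such that for every $k\ge1$ the partition $\Pi_k$ formed by the nonempty sets among $U_k,\dots,U_{2k-1}$ satisfies
\begin{equation}
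Q(\Pi_k)\ge(1-L_k)\,Q(\Pi^\circ).
\end{equation}
\end{lemma}
\begin{proof}
Starting from $\Pi^\circ$, merge two parts $S,T$ whenever $\ve_S^T\B\ve_T>0$. Each merger increases $Q$. Let $U$ be the final set of parts, and give the pair $\{S,T\}$ the weight $-2\ve_S^T\B\ve_T\ge0$. We identify a subset of $U$ with the union of its members. Since $\ve^T\B\ve=0$, the modularity of a partition of $U$ equals the total weight of the pairs that it separates. In particular, $w(U)\ge Q(\Pi^\circ)$.

Set $U_1=U$, and split each $U_j$ into $U_{2j},U_{2j+1}$ by Lemma \ref{split}, using
\[
a_j=\ell_{2j}/\ell_j,\qquad b_j=\ell_{2j+1}/\ell_j.
\]
These numbers lie in $[1/3,2/3]$, and the splits do not depend on $k$.

Now fix $k$. Define $s_j=\ell_j$ for $k\le j\le2k-1$, and $s_j=a_js_{2j}+b_js_{2j+1}$ for $j=k-1,\dots,1$. Every $s_j$ lies in $[\ell_{2k-1},\ell_k]$, so any two are within a factor $2$. For $j<k$, inequality \eqref{spliteq} and the definition of $s_j$ give
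\[
\frac{s_{2j}}{\ell_{2j}}w(U_{2j})+\frac{s_{2j+1}}{\ell_{2j+1}}w(U_{2j+1})\le\frac{s_j}{\ell_j}w(U_j),
\qquad
\ell_{2j}s_{2j}+\ell_{2j+1}s_{2j+1}=\ell_js_j.
\]
Summing each relation over $j<k$ yields $\sum_{j=k}^{2k-1}w(U_j)\le s_1w(U)$ and $s_1=L_k$. Since $L_k\le1$,
\[
Q(\Pi_k)=w(U)-\sum_{j=k}^{2k-1}w(U_j)\ge(1-L_k)w(U)\ge(1-L_k)Q(\Pi^\circ).\qedhere
\]
\end{proof}

Each split adds at most one dimension to the span of the cluster sums. These new directions are our components.

\begin{definition}\label{def}
Let $\X$ be a data matrix, let $\Pi^\circ$ be a starting partition, and let $U_j$ be the sets constructed in Lemma \ref{tree}. Apply the Gram--Schmidt process to
\begin{equation}\label{list}
\vy_{U_2},\ \vy_{U_4},\ \vy_{U_6},\ \dots,
\end{equation}
discarding dependent vectors, and extend the result to an orthonormal basis $\vh_1,\dots,\vh_{p-1}$ of $\vu^\perp$. The vector $\vh_i$ is the $i$-th hierarchical modularity component.
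\end{definition}

\section{Properties of the Hierarchical Modularity Components}
We first prove that the components retain the stated fraction of the modularity in every dimension. We then show that they can be combined with the spectral components. Finally, we prove that no orthonormal sequence has a better constant.

\begin{theorem}\label{upper}
Let $W_r=\spn\{\vh_1,\dots,\vh_r\}$. The following statements hold for every $1\le r\le p-1$.
\begin{enumerate}
\item[(i)] $Q_{W_r}(\Pi_{r+1})=Q(\Pi_{r+1})\ge\big(1-\kappa/(r+1)\big)Q(\Pi^\circ)$. In particular, if $\Pi^\circ$ is optimal, then
\begin{equation}
Q^*(W_r)\ge\Big(1-\frac\kappa{r+1}\Big)Q^*.
\end{equation}
\item[(ii)] A linear rule on the scores $\vh_1^T\vx_i,\dots,\vh_r^T\vx_i$ gives a partition with at most $r+1$ parts and modularity at least $Q(\Pi_{r+1})$.
\item[(iii)] The deflated data $\X-\sum_{j\le r}\vh_j\vh_j^T\X$ have degree vector $\vd$ and modularity matrix
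\[
\B-\sum_{j\le r}(\X^T\vh_j)(\X^T\vh_j)^T.
\]
For these data, $\Pi_1,\dots,\Pi_{r+1}$ all have modularity zero.
\end{enumerate}
Given $\X$ and $\Pi^\circ$, the components can be computed with polynomially many real operations, counting logarithms and square roots as operations.
\end{theorem}
\begin{proof}
We have $\vy_{U_1}=\mathbf0$ and $\vy_{U_{2j+1}}=\vy_{U_j}-\vy_{U_{2j}}$. Since $W_r$ contains the first $r$ vectors of \eqref{list}, induction shows that $\vy_{U_j}\in W_r$ for all $j\le2r+1$. Hence
\begin{equation}\label{kept}
Q_{W_r}(\Pi_k)=Q(\Pi_k),\qquad k\le r+1.
\end{equation}
Lemma \ref{tree}, inequality \eqref{Lk} and $Q(\Pi^\circ)\ge0$ now give (i). Lemma \ref{rule} gives (ii), and Lemma \ref{deflate} together with \eqref{kept} gives (iii).

The construction makes fewer than $n$ mergers. Sets of weight zero are left whole and contribute no new direction to \eqref{list}, so they can be skipped. Every other split has two nonempty sides. There are fewer than $n$ such splits, and each takes polynomial time by Lemma \ref{split}.
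\end{proof}

The computation uses only the vectors $\vy_S=\X\ve_S-\vu\vu^T\X\ve_S$, so a sparse data matrix is never centered or filled in. Nor is it necessary to give up the leading spectral components.

\begin{corollary}
For each $0\le q\le\rank\B$ there is an orthonormal basis of $\vu^\perp$ that begins with $\vc_1,\dots,\vc_q$ and whose first $r$ vectors retain modularity at least $\big(1-\kappa/(r-q+1)\big)Q^*$ for every $q<r\le p-1$.
\end{corollary}
\begin{proof}
Take $\Pi^\circ$ optimal and place $\vc_1,\dots,\vc_q$ before the list \eqref{list}. The span of the first $r$ resulting vectors contains the cluster sums of $\Pi_{r-q+1}$.
\end{proof}

We now prove optimality. A competing basis may use a different, unrelated partition in each dimension, so results about successive subdivisions do not apply directly. Two lemmas will handle this. The first converts approximate containment in a subspace into a bound on exact rank, by an integrality argument as in \cite{Luck}.

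\begin{lemma}\label{integer}
Fix $D>0$. Let $\M$ be a zero-one matrix with at most $2n$ ones. Suppose that the squared distances of its columns from some $k$-dimensional subspace have sum at most $D$. Then $\rank\M\le k+O(n/\ln n)$, with an implied constant depending only on $D$.
\end{lemma}
\begin{proof}
Suppose $\rank\M=k+h$ with $h\ge1$. The product of the nonzero eigenvalues of $\M^T\M$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a positive integer. The trace is at most $2n$, so the largest $k$ eigenvalues have product at most $e^{2n}$. By the Eckart--Young theorem, the other $h$ nonzero eigenvalues have sum at most $D$, and hence product at most $(D/h)^h$. Thus $h\ln(h/D)\le2n$, which gives the claim.
\end{proof}

For partitions of a finite set $\Omega$, put
\[
\mu(S)=|S|/|\Omega|,\qquad \sigma(\Pi)=\sum_{S\in\Pi}\mu(S)^2,
\]
and let $\rank(\Pi',\Pi)$ be the dimension of the span of the indicator vectors of all parts of $\Pi'$ and $\Pi$. The second lemma is proved in Appendix \ref{appA}.

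\begin{lemma}\label{key}
For every $\kappa''<\kappa$ there is $\Lambda>0$ with the following property. For no finite set $\Omega$ and no function $K(x)=K_0e^x$ with $K_0>0$ is there a piecewise constant family of partitions $\Pi(x)$ of $\Omega$ such that
\begin{equation}\label{ab}
K(x)\,\sigma(\Pi(x))\le\kappa''\quad\text{and}\quad\rank(\Pi(x'),\Pi(x))\le K(x)
\qquad(0\le x'\le x\le\Lambda).
\end{equation}
\end{lemma}

\begin{theorem}\label{lower}
For every $0<\kappa'<\kappa$ there is $\eta>0$ such that the following holds for $\X=\I_n$ and all sufficiently large $n$. For every orthonormal basis of $\vu^\perp$ there is an $r$, with $\eta n\le r\le n-1$, such that the span $W_r$ of its first $r$ vectors satisfies
\begin{equation}
Q^*(W_r)<\Big(1-\frac{\kappa'}{r+1}\Big)Q^*.
\end{equation}
\end{theorem}
\begin{proof}
Choose $0<\theta<1$ with $\kappa'':=(1+\theta)(\kappa'+\theta)<\kappa$. Take $\Lambda$ from Lemma \ref{key}, and let $\eta=\theta e^{-\Lambda}/2$. For $\X=\I_n$ we have $\B=\I-\ve\ve^T/n$, so $Q(\Pi)=n(1-\sigma(\Pi))$ and $Q^*=n-1$.

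Suppose the conclusion fails for some basis. Then for each integer $k$ with $\eta n+1\le k\le n$ there is a partition $\Gamma_k$ with
\[
Q_{W_{k-1}}(\Gamma_k)\ge(1-\kappa'/k)(n-1).
\]
The spaces $V_k=\spn\{\ve\}\oplus W_{k-1}$ are nested and have dimension $k$. For any set $S$,
\[
|S|=|S|^2/n+\|\PP_{W_{k-1}}\vy_S\|^2+\dist(\ve_S,V_k)^2.
\]
Summing over the parts gives
\[
n\sigma(\Gamma_k)+\sum_{S\in\Gamma_k}\dist(\ve_S,V_k)^2\le1+\frac{\kappa'n}k.
\]
The right side is at most $1+\kappa/\eta$. For $k'\le k$ in this range, we can therefore apply Lemma \ref{integer} to the indicator vectors of $\Gamma_{k'}$ and $\Gamma_k$, with the subspace $V_k$ and $D=2(1+\kappa/\eta)$. We obtain, uniformly in $k'$, $k$ and the basis,
\begin{equation}\label{two}
k\sigma(\Gamma_k)\le\kappa'+k/n,\qquad \rank(\Gamma_{k'},\Gamma_k)\le k+o(n).
\end{equation}

For $0\le x\le\Lambda$ define
\[
k(x)=\lceil\eta ne^x\rceil+1,\qquad \Pi(x)=\Gamma_{k(x)},\qquad K(x)=(1+\theta)\eta ne^x.
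\]
For large $n$ we have $k(x)\le\theta n$. Also $K(x)\le(1+\theta)k(x)$ and $K(x)-k(x)\ge\theta\eta n-2$. Hence \eqref{two} implies \eqref{ab} for large $n$, contrary to Lemma \ref{key}.
\end{proof}

Theorems \ref{upper} and \ref{lower} show that $\kappa$ is exactly the best constant. Since the failure occurs at some $r\ge\eta n$, it remains the best constant if any fixed number of small dimensions is ignored. The same lemmas settle the corresponding question for graphs.

\begin{corollary}
Every graph with at least one edge has nested partitions $\Pi_1,\Pi_2,\dots$ with $|\Pi_k|\le k$ and $Q(\Pi_k)\ge(1-\kappa/k)Q^*$ for all $k$. No smaller constant has this property.
\end{corollary}
\begin{proof}
Lemma \ref{tree} does not require $\B$ to be positive semidefinite, so it gives the partitions. For a graph consisting of $n$ disjoint edges, $Q(\Pi)\le2n(1-\sigma(\Pi))$ and $Q^*\ge2(n-1)$. Nested partitions attaining a constant $0<\kappa'<\kappa$ would satisfy $k\sigma(\Pi_k)\le\kappa'+k/n$ for $k\ge2$, and $\rank(\Pi_{k'},\Pi_k)\le k$ for $k'\le k$. This is \eqref{two}, and the last paragraph of the preceding proof gives a contradiction.
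\end{proof}

\section{Conclusion}
The successive maximality of the spectral modularity components concerns a relaxation, and their leading vectors can miss almost all of the modularity of the data. The hierarchical components keep orthogonality, deflation and clustering by projection, and their first $r$ vectors lose at most the fraction $\kappa/(r+1)$, whatever the size or spectrum of the data. The constant $\kappa=1/(2\ln^22)$ is optimal for a single basis that serves all dimensions, and also for a single hierarchy of communities in a graph.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{key}}\label{appA}
The proof uses a potential that cannot decrease when a part is split and can decrease only slightly when two parts are merged. The rank condition will pay for the mergers. Put
\[
\tau=\sqrt\kappa=\frac1{\sqrt2\ln2},\qquad f(t)=\frac{t^2+1}2-\tau t,\qquad t_0=\frac1{\sqrt2},\qquad t_1=\tau-\sqrt{\tau^2-1},
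\]
and let $\gamma=f(t_0)$ and $\delta=\ln(t_1/t_0)$. The roots of $f$ are $t_1$ and $1/t_1$, and $t_0<t_1<\tau<1/t_1<2t_0$. We will use the bounds
\[
\tau<1.0202,\qquad 0.818<t_1<0.819,\qquad 0.028<\gamma<0.029,\qquad \delta>0.145,
\]
and the identities
\begin{equation}\label{ident}
f(2t_0)=2\gamma,\qquad \int_{t_0}^{2t_0}\frac{f(v)}{v^2}\,dv=\frac1{\sqrt2}-\tau\ln2=0.
\end{equation}
Define a continuous function $\bar f$ and the potential $g$ on $(0,\infty)$ by
\[
\bar f(t)=\begin{cases}\gamma,&t\le t_0,\\ f(t),&t_0\le t\le2t_0,\\ 2f(t/2),&2t_0\le t\le2t_1,\\ 0,&t\ge2t_1,\end{cases}
\qquad\qquad g(t)=t\int_t^\infty\frac{\bar f(v)}{v^2}\,dv.
\]

\begin{lemma}\label{potential}
We have $0\le g\le\gamma$, and for all $x,y>0$,
\[
0\le g(x)+g(y)-g(x+y)\le\gamma.
\]
\end{lemma}
\begin{proof}
A change of variable and \eqref{ident} give
\begin{equation}\label{self}
g(t)=t\int_t^{t_1}\frac{f(v)}{v^2}\,dv\quad(t_0\le t\le2t_0),\qquad g(t)=2g(t/2)\quad(2t_0\le t\le2t_1).
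\end{equation}
In particular $g(t_1)=g'(t_1)=0$. The function $g$ is continuously differentiable, $g-tg'=\bar f$, and $g''=-\bar f'/t$ away from the break points. Thus $g(t)=\gamma-\lambda t$ on $(0,t_0]$ for some $\lambda$. Also $g$ is convex on $(0,\tau]$, concave on $[\tau,2t_0]$, and convex on $[2t_0,\infty)$. Since $g'(2t_0)=g'(t_0)=-\lambda$ by \eqref{self}, it follows that $\lambda\ge0$ and
\begin{equation}\label{slope}
g'(t)\ge-\lambda\qquad(t>0).
\end{equation}

By the signs of $\bar f$, the function $g(t)/t$ decreases to zero on $(0,t_1]$, increases on $[t_1,1/t_1]$, and then decreases to zero at $2t_1$, after which it vanishes. So $g\ge0$. The values of $g(t)/t$ at $t_0$ and $2t_0$ agree, so its maximum on $[t_0,\infty)$ is attained at $1/t_1$. Using $-f(v)\le(\tau-1)v$ in \eqref{self}, we get
\begin{equation}\label{small}
g(t)\le2t_1\cdot2(\tau-1)\ln(1/t_1)<0.014<\gamma/2\qquad(t\ge t_0).
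\end{equation}
Hence $g\le\gamma$ everywhere. If $x,y\ge t_0$, then \eqref{small} gives $g(x)+g(y)-g(x+y)\le\gamma$. If $y\le t_0$, the same bound follows from $g(y)=\gamma-\lambda y$ and \eqref{slope}. The case $x\le t_0$ is symmetric.

For the lower bound, let $\hat g$ equal $g$ on $(0,t_1]$ and zero afterwards. It is convex and at most $g$. With $t=x+y$ we therefore have $g(x)+g(y)\ge2\hat g(t/2)$. If $t\ge2t_0$, then $2\hat g(t/2)=g(t)$. If $t\le2t_0$, then $2\hat g(t/2)=2\gamma-\lambda t$. This is at least $g(t)$, because $g(t)+\lambda t$ is nondecreasing and equals $2\gamma$ at $2t_0$.
\end{proof}

Two further functions will be applied to the later and the earlier partition, respectively:
\[
f_1(t)=\begin{cases}f(t),&t\le2t_0,\\ \gamma t/t_0,&t>2t_0,\end{cases}
\qquad\qquad
f_2(t)=\begin{cases}\bar f(t),&t\le2t_1,\\ -(\tau-1)t,&t>2t_1.\end{cases}
\]
For any function $\varphi$, write $\varphi^{(s)}(t)=e^{-s}\varphi(e^st)$.

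\begin{lemma}\label{scalar}
The following inequalities hold for $t>0$.
\begin{enumerate}
\item[(i)] $-(\tau-1)t\le f_1(t)\le f(t)$ and $f_2(t)\le-(\tau-1)t+0.09$.
\item[(ii)] If $t=x_1+\dots+x_q$ with all $x_i>0$, then $f_2(t)\le\sum_if_1(x_i)$.
\item[(iii)] $\displaystyle f(t)\ge f_1(t)-\frac1\delta\int_0^\delta f_2^{(s)}(t)\,ds+\frac{g(t)-g^{(\delta)}(t)}\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $f(t)/t=\cosh(\ln t)-\tau$ and $\sinh(\ln(2t_0))=1/(2\sqrt2)$. Convexity of $\cosh$ gives
\begin{equation}\label{slack}
f(t)-f_1(t)\ge\frac{t}{2\sqrt2}\ln\frac t{2t_0}\qquad(t\ge2t_0).
\end{equation}
Together with $f(t)+(\tau-1)t=(t-1)^2/2$, this proves the bounds on $f_1$. The function $f_2(t)+(\tau-1)t$ is increasing on $(0,t_0]$. It equals $(t-1)^2/2$ on $[t_0,2t_0]$, equals $(t/2-1)^2$ on $[2t_0,2t_1]$, and vanishes afterwards. Its maximum is $(\sqrt2-1)^2/2<0.09$, which proves (i).

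Statement (ii) follows from (i) if $t>2t_1$. It is also immediate if $t\le t_0$, since $f\ge\gamma$ on $(0,t_0]$. Let $t_0\le t\le2t_1$. If some $x_i$ exceeds $2t_0$, all the others are smaller than $t_0$, and so
\[
\sum_if_1(x_i)\ge\gamma t/t_0\ge2\gamma\ge2f(t/2)=f_2(t).
\]
Otherwise convexity of $f$ gives $\sum_if_1(x_i)\ge t^2/(2q)+q/2-\tau t$. Over positive integers $q$, the right side is least at $q=1$ when $t\le\sqrt2$, and at $q=2$ when $\sqrt2\le t\le\sqrt6$. In both cases the minimum is $f_2(t)$.

Finally, $g(t)-g^{(\delta)}(t)=\int_0^\delta\bar f^{(s)}(t)\,ds$. The right side of (iii) is therefore
\[
f_1(t)+\frac{(\tau-1)t}\delta\,\big|\{s\in[0,\delta]:e^st>2t_1\}\big|.
\]
The set is empty for $t\le2t_0$, and has length at most $\ln(t/(2t_0))$ otherwise. Since $(\tau-1)/\delta<0.14<1/(2\sqrt2)$, inequality \eqref{slack} proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
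Suppose that a family satisfying \eqref{ab} exists with $\Lambda>\delta$. Define
\[
[\varphi]_x=\frac\tau{K(x)}\sum_{S\in\Pi(x)}\varphi\Big(\frac{K(x)\mu(S)}\tau\Big),
\qquad
\varepsilon(x)=\tau\Big(1-\frac{|\Pi(x)|}{K(x)}\Big).
\]
The rank condition with $x'=x$ gives $0\le\varepsilon(x)\le\tau$. Expanding $f$ gives
\begin{equation}\label{deficit}
[f]_x+\frac{\varepsilon(x)}2=\frac{K(x)\sigma(\Pi(x))-\kappa}{2\tau}\le-\frac{\kappa-\kappa''}{2\tau}.
\end{equation}
Let $F(x)=[f_1]_x$ and $G(x)=[g]_x$. By the two preceding lemmas and \eqref{deficit},
\begin{equation}\label{bounded}
1-\tau\le F(x)\le0,\qquad 0\le G(x)\le\tau\gamma.
\end{equation}

Fix $0\le x\le x+s\le\Lambda$. Call the parts of $\Pi(x)$ old and those of $\Pi(x+s)$ new. Form the bipartite graph joining an old part to a new part when they intersect. A relation $\sum_{T\text{ old}}\alpha_T\ve_T=\sum_{S\text{ new}}\alpha'_S\ve_S$ holds exactly when the coefficients are constant on each connected component. Consequently $\rank(\Pi(x),\Pi(x+s))$ equals $|\Pi(x)|+|\Pi(x+s)|$ minus the number of components. If component $C$ contains $\nu_C$ old parts, the rank condition becomes
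\begin{equation}\label{mergers}
\sum_C(\nu_C-1)\le K(x+s)-|\Pi(x+s)|=\frac{K(x+s)}\tau\,\varepsilon(x+s).
\end{equation}

Give every part $R$, old or new, the size $t_R=K(x+s)\mu(R)/\tau$. Within one component $C$, the old parts $T$ and the new parts $S$ have the same total size $t_C$. We have
\[
\sum_Tf_2(t_T)\le\sum_Sf_1(t_S)+0.18(\nu_C-1).
\]
Indeed, this is Lemma \ref{scalar}(ii) if $\nu_C=1$. If $\nu_C\ge2$, it follows from Lemma \ref{scalar}(i) and $0.09\nu_C\le0.18(\nu_C-1)$. Repeated use of Lemma \ref{potential} also gives
\[
\sum_Tg(t_T)\le g(t_C)+\gamma(\nu_C-1)\le\sum_Sg(t_S)+\gamma(\nu_C-1).
\]
Sum these inequalities over the components, multiply by $\tau/K(x+s)$, and use \eqref{mergers}. The result is
\[
[f_2^{(s)}]_x\le F(x+s)+0.18\,\varepsilon(x+s),\qquad [g^{(s)}]_x\le G(x+s)+\gamma\,\varepsilon(x+s).
\]
For $0\le x\le\Lambda-\delta$, Lemma \ref{scalar}(iii) now yields
\[
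[f]_x\ge F(x)-\frac1\delta\int_0^\delta\big(F(x+s)+0.18\,\varepsilon(x+s)\big)\,ds+\frac{G(x)-G(x+\delta)-\gamma\,\varepsilon(x+\delta)}\delta.
\]

Integrate over $[0,\Lambda-\delta]$. By \eqref{bounded} and $0\le\varepsilon\le\tau$, shifting the argument of $F$, $G$ or $\varepsilon$ by at most $\delta$ changes its integral by at most an absolute constant. Since $0.18+\gamma/\delta<1/2$, there is an absolute constant $C_0$ such that
\[
\int_0^{\Lambda-\delta}\Big([f]_x+\frac{\varepsilon(x)}2\Big)dx
\ge\Big(\frac12-0.18-\frac\gamma\delta\Big)\int_0^{\Lambda-\delta}\varepsilon(x)\,dx-C_0\ge-C_0.
\]
Comparison with \eqref{deficit} gives $\Lambda\le\delta+2\tau C_0/(\kappa-\kappa'')$. Any larger $\Lambda$ has the required property.
\end{proof}

\section{Examples on which the spectral components lose the modularity}\label{appB}
Let $n\ge3$. For $1\le i\le n-1$, let $\vb_i$ be the unit vector proportional to
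\[
(0,\dots,0,\,n-i,\,-1,\dots,-1)^T,
\]
with $n-i$ in position $i$. These vectors form an orthonormal basis of $\ve^\perp$. Choose
\[
\frac n{n-1}>\beta_1>\dots>\beta_{n-1}>1,
\]
and let $\vv=N\ve+\sum_i\vb_i$ with $N>0$. Let $\X$ have the rows $\sqrt{\beta_1}\,\vb_1^T,\dots,\sqrt{\beta_{n-1}}\,\vb_{n-1}^T,\vv^T$.

Then $\vu$ is the last coordinate vector, $\B=\sum_i\beta_i\vb_i\vb_i^T$, and $\vc_i$ is the $i$-th coordinate vector. For large $N$, all entries of $\A=\B+\vv\vv^T$ are positive. The eigenvalues of $\B$ are distinct and $\vv$ is orthogonal to none of its eigenvectors, so the eigenvalues of $\A$ and $\B$ interlace strictly \cite{BNS}. The assumptions of \cite{JM} are therefore satisfied.

The points $r+1,\dots,n$ have identical projections on $W=\spn\{\vc_1,\dots,\vc_r\}$. Any partition $\Pi$ that keeps them together has $\sum_{S\in\Pi}|S|^2\ge(n-r)^2+r$. Since $\beta_1(\I-\ve\ve^T/n)-\B$ is positive semidefinite,
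\[
Q(\Pi)\le\beta_1\Big(n-\frac{(n-r)^2+r}n\Big)=\beta_1\frac{r(2n-r-1)}n\le2r.
\]
The partition into single points shows that $Q^*\ge\sum_i\beta_i>n-1$. Hence every clustering that labels a point by its first $r$ spectral scores has modularity at most $2rQ^*/(n-1)$. By Lemma \ref{rule}, the same bound holds for $Q^*(W)$.

\end{document}
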